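\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\DeclareMathOperator{\vote}{vote}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Sig}{\Sigma_2^{\mathrm p}}

\begin{document}
\title{Three-Dimensional Popular Matching\\ with Short Lists and Master Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Cseh and Peters showed that deciding whether a three-dimensional instance with strict cyclic preferences has a popular matching is NP-hard, even with lists of length four and master lists in two of the three agent classes. We prove that the problem is $\Sig$-complete, already with lists of length at most two and master lists in all three classes. The length bound is best possible: if the lists of just one class have length at most one, then a popular matching always exists and can be found in polynomial time. We then turn to complete lists. With $n$ agents per class and a master list in one class, there are at most $n^2$ popular matchings, and they can be listed in polynomial time. This answers a question of Cseh and Peters. The exponent of this last running time is an absolute constant for which our proof gives no explicit bound.
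\end{abstract}

\section{Introduction}

Short preference lists and shared rankings are two standard ways to make a matching problem easier. This paper determines how much they help when agents are grouped into triples and the outcome has to survive a majority vote against every alternative.

\subsection{Problem Setting}

The agents come in three classes $A$, $B$, and $C$. Their preferences are \emph{cyclic}: members of $A$ rank members of $B$, who rank members of $C$, who in turn rank members of $A$. A matching forms disjoint triples with one agent from each class. It is \emph{popular} if no other matching makes more agents better off than worse off.

Popular matchings need not exist. The main theorem of Cseh and Peters~\cite[Theorem~1]{CP} states that deciding their existence is NP-hard, even if lists have length four and two classes follow \emph{master lists}, that is, rankings shared by a whole class. We strengthen this theorem as far as possible in its complexity class, its list length, and its number of master lists. We also show that under master lists, the problem becomes polynomial-time solvable once the lists are complete.

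\subsection{Related Work}

We begin with stability and then move on to popularity in two and three dimensions.

\subsubsection{Stability with Cyclic Preferences}
The cyclic model was posed by Ng and Hirschberg~\cite{NH}. Existence of a weakly stable matching is NP-complete, as shown by Bir\'o and McDermid~\cite{BM} for incomplete lists and by Lam and Plaxton~\cite{LP} for complete lists. Master lists in three-dimensional stable matching were studied by Escamocher and O'Sullivan~\cite{EO} and by Bredereck et al.~\cite{BHKN}.

\subsubsection{Popularity in 2 Dimensions}
Popularity goes back to G\"ardenfors~\cite{Gar}. It can be verified by a maximum weight matching computation~\cite{BIM}, and we likewise express votes as weights. In non-bipartite graphs, existence is NP-complete~\cite{FKPZ,GMSZ}. Bipartite instances with strict preferences always have a popular matching of a special kind, called dominant~\cite{CK,Kav}. Our existence result rests on this fact.

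\subsubsection{Popularity in 3 Dimensions and Beyond}
Cseh and Peters~\cite{CP} also proved that verification is coNP-complete with incomplete lists and one master list. For complete lists, they used cyclic shifts to show that two master lists rule out popular matchings once the classes have five agents. They left the case of one master list open and suggested that such shifts could restrict its structure. Our treatment of that case builds on this idea.

Brandt and Bullinger~\cite{BB} proved hardness results for popular partitions into sets of size at most three. In additively separable and fractional hedonic games, existence of a popular partition is $\Sig$-complete by a theorem of Bullinger and Gilboa~\cite{BG}, and Gilboa~\cite{Gil} classified strong popularity. The reductions in~\cite{BG} use coalitions of unbounded size, and that paper lists the model of Cseh and Peters among those whose exact complexity is unresolved.

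\section{Preliminaries}

We follow the terminology of~\cite{CP}.

\subsection{Input and Output Formats}

\subsubsection{Instances}
An instance has classes $A,B,C$ of $n$ agents each. Every agent has a strictly ordered list of \emph{acceptable} agents from the next class in the cyclic order $A,B,C$. The lists are \emph{complete} if each contains that entire class.

\subsubsection{Master Lists}
A class has a \emph{master list} if all its lists are restrictions of one linear order. An instance is \emph{derived from a $k$-master list} if at least $k$ classes have one.

\subsubsection{Matchings}
A triple $(a,b,c)\in A\times B\times C$ is \emph{acceptable} if $a$ accepts $b$, $b$ accepts $c$, and $c$ accepts $a$. A \emph{matching} is a set of disjoint acceptable triples. An agent judges her triple by its member from the next class, and she prefers any acceptable triple to being unmatched.

\subsection{Optimality Concept}

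Let $\vote_x(M',M)$ be $1$ if agent $x$ prefers $M'$ to $M$, $-1$ if she prefers $M$ to $M'$, and $0$ otherwise. Put $\Delta(M',M)=\sum_x\vote_x(M',M)$. Then $M'$ is \emph{more popular} than $M$ if $\Delta(M',M)>0$, and $M$ is \emph{popular} if there is no such $M'$.

The problem \textsc{3dpmi} asks whether an instance has a popular matching, and \textsc{3dpmvi} asks whether a given matching is popular. Since $\Delta$ is computable in polynomial time, they belong to $\Sig$ and coNP, respectively.

\subsection{Our Contribution}

\begin{table}[tb]
\centering\small
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
Instances & Existence & Verification & \\
\midrule
Length $\le2$, 3-master list & $\Sig$-complete & coNP-complete & Theorem~\ref{thm:hard}\\
Length $\le1$ in one class & always yes & in P & Theorem~\ref{thm:one}\\
Complete, 1-master list & in P & in P & Theorem~\ref{thm:ml}\\
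\bottomrule
\end{tabular}
\medskip
\caption{The results of this paper.}
\label{tab}
\end{table}

Table~\ref{tab} collects our results. Section~\ref{sec:struct} translates certain oriented graphs into instances with lists of length at most two and three master lists. Section~\ref{sec:hard} states the main theorem, which is $\Sig$-completeness for these instances, and shows that no class can have shorter lists. Section~\ref{sec:ml} solves the case of complete lists with one master list. Its key step is that an unpopular matching can always be beaten by changing a bounded number of triples. The hardness proof is in the Appendix.

\section{Structural Results}
\label{sec:struct}

Call a directed graph $D$ \emph{suitable} if it is an orientation of a simple triangle-free graph, given with a proper edge coloring in the colors $A,B,C$ such that every undirected cycle contains all three colors.

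We turn $D$ into an instance $\mathcal I(D)$. At each vertex $v$, add a half-edge for every color missing there. The agents are the edges and half-edges, and their colors are their classes. Thus $v$ is incident with three agents $a_v,b_v,c_v$. We let $a_v$ accept $b_v$, $b_v$ accept $c_v$, and $c_v$ accept $a_v$. An arc $u\to v$ then accepts two agents, which are distinct because $D$ is simple, and it prefers the one at $v$. Finally, we equalize the class sizes by adding agents who accept nobody and whom nobody accepts.

\begin{lemma}\label{lem:graph}
Let $D$ be suitable. The acceptable triples of $\mathcal I(D)$ are exactly the triples $(a_v,b_v,c_v)$. Every agent has a list of length at most two and lies in at most two acceptable triples. Moreover, $\mathcal I(D)$ is derived from a $3$-master list.
\end{lemma}
\begin{proof}
In an acceptable triple $(a,b,c)$, the agents $a,b$ meet at a vertex $u$, the agents $b,c$ at a vertex $v$, and the agents $c,a$ at a vertex $z$. If these vertices were distinct, they would form a triangle. So two of them coincide, and all three agents meet there. The two numerical bounds follow at once.

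The edges colored $A$ or $B$ form a forest. Contracting its $B$-edges gives an oriented forest whose vertices are the agents $b_v$ and whose arcs record all comparisons made by agents of $A$. It has no directed cycle, so these comparisons extend to a linear order on $B$. The other classes are symmetric.
\qed\end{proof}

We therefore identify the matchings of $\mathcal I(D)$ with the independent sets of $D$. For an independent set $S$, define
\[
w_S(v)=3+|\{u\in S: u\to v\}|-|\{u\in S: v\to u\}|,
\]
and write $w_S(T)=\sum_{v\in T}w_S(v)$. Note that $w_S(v)=3$ for $v\in S$.

\begin{lemma}\label{lem:weight}
Let $S$ and $T$ be independent sets of a suitable graph.
\begin{enumerate}
\item[(a)] $\Delta(T,S)=w_S(T)-3|S|$.
\item[(b)] If $S$ is popular and contains no out-neighbor and at most one in-neighbor of a vertex $v$, then $v\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
The agents matched in exactly one of $S$ and $T$ contribute $3|T|-3|S|$ in total. Any other agent with a nonzero vote is an arc between some $u\in S$ and $v\in T$. Such an arc votes $1$ if it points to $v$, and $-1$ otherwise. This proves~(a).

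For (b), suppose that $v\notin S$. Add $v$ to $S$ and remove its neighbor in $S$, if there is one. By (a), the new set beats $S$ by $1$ or by $3$.
\qed\end{proof}

\section{Hardness Results}
\label{sec:hard}

This section classifies the existence and verification problems by the lengths of the lists.

\subsection{Lists of Length Two}

We reduce from the following problem, which is $\Sig$-complete by a theorem of Stockmeyer~\cite{Sto}.

\begin{quote}
$\exists\forall$-\textsc{unsat}\\
\textbf{Input:} A CNF formula $\varphi(X,Y)$ over disjoint variable sets $X$ and $Y$.\\
\textbf{Question:} Is there an assignment $\xi$ of $X$ for which $\varphi(\xi,Y)$ is unsatisfiable?
\end{quote}

\begin{theorem}\label{thm:hard}
\textsc{3dpmi} is $\Sig$-complete and \textsc{3dpmvi} is coNP-complete. Both statements hold even if every list has length at most two, every agent lies in at most two acceptable triples, and the instance is derived from a $3$-master list.
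\end{theorem}

In the reduction, local exchanges eliminate all matchings except one for each assignment $\xi$. A challenger to this matching can gain two votes in one special gadget. Doing so costs at least one vote elsewhere, and it can cost exactly one precisely when $\varphi(\xi,Y)$ is satisfiable.

\subsection{Lists of Length One in a Single Class}

Shortening the lists of one class removes the hardness, however long the other lists are.

\begin{theorem}\label{thm:one}
Suppose that all lists in one class have length at most one. Then a popular matching exists and can be found in polynomial time. Popularity can also be verified in polynomial time.
\end{theorem}
\begin{proof}
By symmetry, let this class be $C$. Two acceptable triples that share their $C$-agent then also share their $A$-agent. Let $H$ be the bipartite graph on $A\cup B$ in which $ab$ is an edge if some acceptable triple contains $a$ and $b$. Among the agents completing such a triple, let $c(a,b)$ be the favorite of $b$. In $H$, each $a$ keeps her ranking, and each $b$ ranks her neighbors $a$ as she ranks the agents $c(a,b)$. These preferences are strict.

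Every bipartite graph with strict preferences has a \emph{dominant} matching, that is, a popular matching that is more popular than every larger matching, and one can be found in linear time~\cite{CK,Kav}. Let $N$ be dominant in $H$, and put $M=\{(a,b,c(a,b)):ab\in N\}$. This is a matching.

Consider any matching $M'$ and its projection $N'$ to $H$. Agents in $A$ vote between $M'$ and $M$ as they do between $N'$ and $N$. The vote of an agent in $B$ is at most her vote in $H$. Agents in $C$ care only about being matched. Hence
\[
\Delta(M',M)\le\Delta_H(N',N)+|N'|-|N|.
\]
The right-hand side is additive over the components of the symmetric difference of $N$ and $N'$. Switching $N$ along one component increases its size by at most one. If the size increases, then the vote is at most $-1$ by dominance, and otherwise it is at most $0$ by popularity. So $\Delta(M',M)\le0$, and $M$ is popular.

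To verify an arbitrary matching $M$, give each acceptable triple a weight equal to the votes of its members for it against $M$, plus the number of its members matched in $M$. Then $\Delta(M',M)$ is the weight of $M'$ minus $3|M|$. Maximizing it is a maximum weight matching problem in a bipartite multigraph on $A\cup B$.
\qed\end{proof}

\begin{corollary}
Fix upper bounds $\ell_A,\ell_B,\ell_C\in\mathbb N\cup\{\infty\}$ on the list lengths in the three classes, and fix $k\in\{0,1,2,3\}$. Consider the instances that obey these bounds and are derived from a $k$-master list. If $\min\{\ell_A,\ell_B,\ell_C\}\le1$, then all of them have a popular matching. Otherwise \textsc{3dpmi} is $\Sig$-complete on them.
\end{corollary}

\section{Master Lists}
\label{sec:ml}

By Theorem~\ref{thm:hard}, even three master lists do not help if lists may be incomplete. With complete lists, one is enough.

\begin{theorem}\label{thm:ml}
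There is an absolute constant $K$ such that the following holds for all instances with complete lists that are derived from a $1$-master list.
\begin{enumerate}
\item[(a)] There are at most $n^2$ popular matchings.
\item[(b)] If a perfect matching is not popular, then regrouping the agents of at most $K$ of its triples yields a more popular matching.
\item[(c)] Popularity can be verified in time $O(n^K)$, and all popular matchings can be listed in time $O(n^{K+2})$.
\end{enumerate}
\end{theorem}

By symmetry, assume that $A$ has the master list $b_1\succ\dots\succ b_n$. Grouping unmatched agents into triples helps them and hurts nobody. So popular matchings are perfect, and only perfect challengers need to be considered.

Fix a perfect matching $M$ and name the agents so that $M=\{(a_i,b_i,c_i):i\in[n]\}$, where $[n]=\{1,\dots,n\}$. Let $\beta(j,k)$ be the vote of $b_j$ for $c_k$ against $c_j$. Let $\gamma(i,k)$ be the vote of $c_k$ for $a_i$ against $a_k$. The members of $(a_i,b_j,c_k)$ together give this triple the vote
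\begin{equation}\label{eq:w}
\omega(i,j,k)=\sgn(i-j)+\beta(j,k)+\gamma(i,k).
\end{equation}
A \emph{reshuffle} of a set $U$ of indices is a subset of $U^3$ in which every element of $U$ occurs exactly once in each coordinate. Its \emph{weight} is the sum of \eqref{eq:w} over its triples, and it is \emph{winning} if this sum is positive. Since $\omega(i,i,i)=0$, the matching $M$ is popular if and only if no subset of $[n]$ has a winning reshuffle.

\subsection{The Candidates}

A \emph{rotated order} of $[n]$ is an order $t+1,\dots,n,1,\dots,t$ with $0\le t<n$.

\begin{lemma}\label{lem:cand}
If $M$ is popular, then there is a rotated order in which $x$ precedes $y$ whenever $b_y$ prefers $c_x$ to $c_y$. There is also a rotated order in which $x$ precedes $y$ whenever $c_y$ prefers $a_x$ to $a_y$.
\end{lemma}
\begin{proof}
In the complete digraph on $[n]$, give the arc $x\to y$ the weight $\omega(x,y,x)=\sgn(x-y)+\beta(y,x)\in\{-2,0,2\}$. Each directed cycle defines a reshuffle of the same weight, so no cycle has positive weight. Let $\lambda(y)$ be the maximum weight of a possibly empty path ending at $y$. This number is even, and $\lambda(y)\ge\lambda(x)+\omega(x,y,x)$.

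Arcs with $x>y$ have nonnegative weight, so $\lambda$ is nonincreasing. Also $\lambda(n)\ge\lambda(1)-2$. Hence, for some $0\le t<n$, the function $\lambda$ is constant on $\{t+1,\dots,n\}$ and larger by $2$ on $\{1,\dots,t\}$.

Suppose that $\beta(y,x)=1$. If $x>y$, then $\lambda(y)\ge\lambda(x)+2$, so $y\le t<x$. If $x<y$, then $\lambda(y)\ge\lambda(x)$, so $x$ and $y$ lie in the same part. In both cases $x$ precedes $y$ in the rotated order given by $t$.

The second statement follows in the same way from the arc weights $\omega(x,y,y)=\sgn(x-y)+\gamma(x,y)$.
\qed\end{proof}

Every popular matching thus arises from two serial dictatorships. First the agents of $B$, in a rotated order, each take their favorite remaining agent of $C$. This numbers the agents of $C$. Then these, in a second rotated order, each take their favorite remaining agent of $A$. We obtain at most $n^2$ candidates, each computable in time $O(n^2)$. This proves Theorem~\ref{thm:ml}(a).

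\subsection{Minimal Winning Reshuffles}

A \emph{table} is a finite set $I$ of integers with functions $\beta,\gamma\colon I^2\to\{-1,0,1\}$ that vanish exactly on the diagonal. Weights are defined by \eqref{eq:w}. A table is \emph{critical} if $I$ has a winning reshuffle but no proper subset of $I$ has one. Our goal is the following statement.

\begin{proposition}\label{prop:bounded}
The size of a critical table is bounded by an absolute constant.
\end{proposition}

If $\beta(x,k)=1$, we call $(x,k)$ a \emph{wish of kind $\beta$}. Wishes of kind $\gamma$ are defined likewise. The two \emph{ends} of a wish $(x,k)$ are its \emph{receiver} $x$ and its \emph{donor} $k$. A triple $(i,j,k)$ \emph{uses} the $\beta$-wish $(j,k)$ and the $\gamma$-wish $(i,k)$, if these exist.

If a winning reshuffle of a critical table does not use some wish, we may change that entry to $-1$, and the table stays critical. It therefore suffices to bound \emph{tight} tables, by which we mean critical tables in which every winning reshuffle uses every wish.

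For each tight table we fix a winning reshuffle $N$ of $I$. As $N$ uses all wishes, every index is the receiver of at most one wish of each kind and the donor of at most one wish of each kind. For $(i,j,k)\in N$, we call $(i,j)$ a \emph{pair} of $N$ and say that it \emph{carries} $k$. An interval of $I$ is \emph{mixed} if it contains a donor and a receiver, which may coincide.

We first separate the donors from the receivers.

\begin{lemma}\label{lem:blocks}
There is an absolute constant $\kappa$ such that every tight table has a partition into at most $\kappa$ intervals, called \emph{blocks}, and a set $Z\subseteq I$ with the following properties.
\begin{enumerate}
\item[(a)] Each element of $Z$ is a block by itself, and no wish has exactly one end in~$Z$.
\item[(b)] No block outside $Z$ is mixed.
\item[(c)] Each donor outside $Z$ is an end of exactly one wish.
\end{enumerate}
\end{lemma}
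\begin{proof}
\emph{Step 1: there are no $208$ disjoint mixed intervals.}
Suppose otherwise. We choose wishes $e_1,f_1,\dots,e_{13},f_{13}$ in this order. At each step, take the highest remaining interval and choose a wish with its receiver there (for $e_t$) or its donor there (for $f_t$). Then discard every interval containing an end of a wish that intersects the chosen one. Each index lies in at most four wishes, so at most eight intervals are discarded, including the current one. Hence the process finishes, and the chosen wishes are pairwise disjoint.

Keep seven values of $t$ for which the wishes $f_t$ have the same kind, and renumber them. Write $e_t=(r_t,x_t)$ and $f_t=(y_t,d_t)$, so that
\[
r_1>d_1>r_2>\dots>r_7>d_7 .
\]
In each of the three sets $\{r_t,d_t:t\le7\}$, $\{x_t:t\le7\}$, and $\{y_t:t\le7\}$, form the pairs $(i,j)$ in which $j$ is the next smaller element after $i$, together with the pair (smallest, largest). Their sign terms sum to $12+5+5=22$. Add third coordinates as follows.
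\begin{itemize}
\item Of the two pairs containing $r_t$, one receives $x_t$ so that $e_t$ is used, and the other receives $r_t$. Together they contribute at least $-1$ to $\beta+\gamma$.
\item The pair with $y_t$ in its second coordinate (if the $f_t$ have kind $\beta$) or its first coordinate (if they have kind $\gamma$) receives $d_t$. It contributes at least $0$.
\item The pairs on the $x_t$ receive the $y_t$ in any order. Each contributes at least~$-2$.
\end{itemize}
This reshuffle of $28<|I|$ indices has weight at least $22-7-14=1$, contradicting criticality.

Now cut $I$ from the top into shortest possible mixed intervals and an unmixed remainder, and split off the smallest element of each mixed interval. This gives at most $415$ intervals, and those that are mixed are singletons.

\emph{Step 2: an unmixed interval contains at most six indices that are donors of two wishes.}
Suppose it contains seven. Their triples $(i,j,k)\in N$ satisfy $\beta(j,k)=\gamma(i,k)=1$, with $i$ and $j$ outside the interval. Each of these triples shares an index with at most two others, so three of them, say $(i_t,j_t,k_t)$ for $t=1,2,3$, are pairwise disjoint.

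Moving the smallest index to the top of the order preserves the weight of every reshuffle. Indeed, either no sign term changes, or one rises by $2$ and one falls by $2$. For this step we may therefore assume that our interval is at the bottom. Then every $k_t$ is smaller than all $i_s$ and $j_s$.

If one of the three triples has $i>j$, then $(i,j,k),(j,k,j),(k,i,i)$ is a reshuffle of weight at least $3+0-2=1$. Otherwise, let $k_p$ be the smallest of $k_1,k_2,k_3$, let $j_q$ be the largest of $j_1,j_2,j_3$, and choose $t\notin\{p,q\}$. Then $k_t>k_p$ and $j_q>j_t\ge i_t$. Consider
\[
(i_t,k_t,k_t),\ (k_t,k_p,i_t),\ (k_p,j_p,k_p),\ (j_p,k_q,j_p),\ (k_q,j_q,k_q),\ (j_q,i_t,j_q),
\]
omitting the fourth and fifth triples if $p=q$. These form a reshuffle, and their weights are at least $2,-1,0,0,0,0$. Either way we contradict criticality.

\emph{Step 3: the set $Z$.}
Let $Z_0$ consist of the indices that are donors of two wishes, or are both donors and receivers. By Steps 1 and 2, $|Z_0|\le6\cdot415$. View the wishes as edges of a multigraph on $I$, which has maximum degree at most four. After deleting $Z_0$, each nontrivial component consists of one receiver and at most two donors. So the union $Z$ of the components meeting $Z_0$ has at most $13|Z_0|$ elements. Refining the intervals from Step 1 so that the elements of $Z$ become singletons gives (a)--(c).
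\qed\end{proof}

Fix such blocks and such a set $Z$, and number the blocks in increasing order. A pair $(i,j)$ of $N$ is \emph{inner} if $i>j$ and both indices lie in one block. The inner pairs divide $I\setminus Z$ into maximal paths, possibly single indices, which we call \emph{runs}. Each run is a decreasing sequence within a block.

A wish outside $Z$ has its ends in different blocks, and the triple of $N$ using it uses no other wish. We call the wish \emph{rigid} if the pair of this triple consists of its two ends, and \emph{loose} otherwise. In the rigid case we also call the triple and its pair rigid. A rigid triple has the form $(i,j,i)$ for kind $\beta$ and $(i,j,j)$ for kind $\gamma$. Its weight is $\sgn(i-j)+1$.

\begin{lemma}\label{lem:loose}
Every loose wish has an end whose run contains no end of another wish.
\end{lemma}
\begin{proof}
Let $e$ be a counterexample, with donor $k$. We keep the pairs of $N$ and reassign the indices they carry, so all sign terms stay the same.

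The \emph{value} of a pair $(i,j)$ carrying $z$ is $\beta(j,z)+\gamma(i,z)$. It is always at least $-2$, and it is at least $-1$ if $z\in\{i,j\}$. If no wish is used, it equals $-2$ for $z\notin\{i,j\}$, and it equals $-1$ for $z\in\{i,j\}$ with $i\ne j$. The pair at which $e$ is used has value~$0$.

\emph{The receiver's run.}
Let this run be $v_1>\dots>v_r$. It contains no donor. Let $\pi_0,\dots,\pi_r$ be the pairs such that $\pi_{t-1}$ ends at $v_t$ and $\pi_t$ starts at $v_t$, where possibly $\pi_0=\pi_r$. The wish $e$ is used at some $\pi_s$, and another wish is used at a different pair $\pi_{s'}$. Assume $s<s'$; otherwise read the run backwards.

Let $h>s$ be least such that $\pi_h$ does not carry $v_h$. We have $h\le s'$, since $\pi_{s'}$ carries a donor. The pair $\pi_{h-1}$ carries $k$ or $v_{h-1}$. So the pair $\rho$ that carries $v_h$ does not contain $v_h$, and it has value $-2$. Now let $\pi_{t-1}$ carry $v_t$ for $s<t\le h$. The value of $\pi_s$ falls by at most one. The other reassigned pairs had value $-1$ and lose nothing. The index $k$ is now unassigned, and $\rho$ carries nothing.

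\emph{The donor's run.}
Let this run be $u_1>\dots>u_m$, with $k=u_p$. By Lemma~\ref{lem:blocks}(b) and (c), it contains no receiver, and it contains a second donor $u_{p'}$. Assume $p<p'$; otherwise read the run backwards. The pairs $\tau_t=(u_t,u_{t+1})$ contain no receiver, so in $N$ they use no wish and carry no donor.

Let $q\ge p$ be least such that $\tau_q$ does not carry $u_{q+1}$ in $N$. Then $q<p'$. The index $u_q$ either equals $k$ or is carried by $\tau_{q-1}$. So in $N$ the pair $\tau_q$ carries some $z\notin\{u_q,u_{q+1}\}$ and has value $-2$. Now let $\tau_t$ carry $u_t$ for $p\le t\le q$. The value of $\tau_q$ rises by one, and the other values remain $-1$.

Among the reassigned pairs, only $\tau_q$ had value $-2$, so only $\tau_q$ can equal $\rho$. If $\rho=\tau_q$, then $z=v_h$ and we already have a reshuffle. Otherwise let $\rho$ carry $z$, which cannot lower its value. The resulting reshuffle weighs at least as much as $N$. It does not use $e$, because $k$ is carried by $\tau_p$. This contradicts tightness.
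\qed\end{proof}

\subsection{Bounding the Size}

A quasi-order is a \emph{well-quasi-order} if every infinite sequence $x_1,x_2,\dots$ has terms $x_s\le x_t$ with $s<t$. Finite sets under equality are well-quasi-ordered, and so are finite products of well-quasi-orders. We use Higman's lemma~\cite{Hig}: the finite words over a well-quasi-order are well-quasi-ordered, where $x_1\dots x_r\le y_1\dots y_m$ means that $x_s\le y_{g(s)}$ for all $s$ and some strictly increasing $g$.

\begin{proof}[of Proposition~\ref{prop:bounded}]
We encode tight tables as nested words and then transfer a winning reshuffle from a small table into a much larger one.

\emph{Encoding.}
For each loose wish, choose one end as in Lemma~\ref{lem:loose} and call its run the \emph{pendant} run of that wish. All other runs are \emph{central}. A pendant run meets only its own wish, so the other end of this wish lies in a central run. A rigid pair leads from the last index of one central run to the first index of another. The rigid pairs thus link the central runs into disjoint directed paths and cycles, which we call \emph{spines}. A spine may consist of a single run.

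An index outside $Z$ is an end of at most one wish of each kind. Its \emph{label} records its block number and whether it is a donor, a receiver, or neither. For each kind, the label also records whether the index is an end of a wish of that kind and, if so, whether this wish is rigid and which block contains its other end. The labels come from a fixed finite set. We define codes as follows.
\begin{itemize}
\item The code of an index in a central run consists of its label and one word for each kind. If the index is an end of a loose wish of that kind, this word lists the labels along the pendant run of the wish. Otherwise it is empty.
\item The code of a central run is the word formed by the codes of its indices.
\item The code of a spine is the word formed by the codes of its runs, with one bit telling whether it is a path or a cycle. A cycle is read from an arbitrary run.
\item The code of the table is the word formed by the codes of its spines, in any order, together with the block numbers of the elements of $Z$ and the values of $\beta$ and $\gamma$ on $Z$. These extra data come from a fixed finite set.
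\end{itemize}
By repeated use of Higman's lemma, the codes are well-quasi-ordered.

Suppose that tight tables can be arbitrarily large. Take a sequence of them in which each is more than three times as large as the previous one. It contains tables $I$ and $I'$ with $|I'|>3|I|$ such that the code of $I$ is at most that of $I'$. Let $N$ and $N'$ be their fixed reshuffles. The comparison of codes gives an injection $\psi\colon I\to I'$ with three properties.
\begin{enumerate}
\item[(i)] It preserves block numbers, labels, and the wishes within $Z$.
\item[(ii)] It maps each run into a run, preserving order, and distinct runs into distinct runs. It maps distinct spines into distinct spines, paths into paths and cycles into cycles, preserving the linear or cyclic order of their runs.
\item[(iii)] It maps each loose wish to a wish of the same kind.
\end{enumerate}
To see (iii), let $x$ be the central end of a loose wish and $y$ its other end. Then $\psi(y)$ lies in the pendant run of the wish of the same kind at $\psi(x)$. By its label, $\psi(y)$ is an end of some wish, and that run contains only one such index. The labels also preserve which end is the donor.

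\emph{Transferring non-rigid triples.}
Replace each non-rigid triple $(i,j,k)\in N$ by $(\psi i,\psi j,\psi k)$. No term of \eqref{eq:w} decreases. Terms equal to $-1$ are minimal, and terms equal to $0$ come from equal indices. A sign term equal to $1$ is preserved by (i) if $i$ and $j$ lie in different blocks, and by (ii) if $(i,j)$ is inner. A term $\beta=1$ or $\gamma=1$ is preserved by (i) or (iii).

\emph{Transferring rigid triples.}
Consider a rigid triple with pair $(i,j)$ and weight $\varepsilon+1$, where $\varepsilon=\sgn(i-j)$. By the labels, $N'$ has rigid pairs $(\psi i,j')$ and $(i',\psi j)$ of the same kind, where $j'$ has the block number of $j$ and $i'$ has that of $i$. If $j'=\psi j$, we take the image of the triple, which has the same weight. Otherwise we replace the triple by
\begin{align*}
&(\psi i,j',\psi i),\quad (j',i',j'),\quad (i',\psi j,i') &&\text{for kind }\beta,\\
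&(\psi i,j',j'),\quad (j',i',i'),\quad (i',\psi j,\psi j) &&\text{for kind }\gamma.
\end{align*}
In each coordinate, these three triples use the index of the image triple, together with $i'$ and $j'$. The first and last are rigid triples of $N'$, so the total weight is at least
\[
(\varepsilon+1)+(-\varepsilon-1)+(\varepsilon+1)=\varepsilon+1 .
\]

It remains to check that $i'$ and $j'$ are used nowhere else. They are distinct, as they lie in different blocks. The run of $j$ directly follows the run of $i$ on their spine. By (ii), the stretch of runs after the run of $\psi i$ and before the run of $\psi j$ contains no element of $\psi(I)$. This stretch is nonempty because $j'\ne\psi j$. Its first run contains $j'$ and its last run contains $i'$. Different rigid pairs of $N$ give disjoint stretches.

We have built a winning reshuffle of at most $3|I|<|I'|$ indices of $I'$. This contradicts the criticality of $I'$.
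\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:ml}]
Part (a) was shown after Lemma~\ref{lem:cand}. Let $K\ge2$ be a bound as in Proposition~\ref{prop:bounded}. If the perfect matching $M$ is not popular, choose an inclusion-minimal subset of $[n]$ with a winning reshuffle. It forms a critical table, so it has at most $K$ elements. This proves (b). To verify a perfect matching, compute $\beta$ and $\gamma$ and try all $O(n^K)$ reshuffles of at most $K$ indices. Doing so for each of the at most $n^2$ candidates proves (c).
\qed\end{proof}

\section{Open Problems}

The main question left by our work is the value of $K$ in Theorem~\ref{thm:ml}. The use of Higman's lemma places the problem in P, but it yields no numerical bound on the exponent. An explicit list of the tight tables, up to order isomorphism, would characterize popularity by forbidden patterns and might give a practical algorithm.

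It would also be interesting to classify strong popularity by list lengths in the manner of Section~\ref{sec:hard}. Complete lists without any master list are not treated in this paper.

\section{Appendix}

We prove Theorem~\ref{thm:hard}. Given an instance $\varphi(X,Y)$ of $\exists\forall$-\textsc{unsat}, we construct a suitable graph $D$. By Lemma~\ref{lem:graph}, the instance $\mathcal I(D)$ then meets all restrictions in the theorem. Two ingredients are familiar: viewing three-dimensional matchings as independent sets of an edge-colored graph (see~\cite{CC}), and representing a variable by an even cycle (see~\cite{CHK}).

\subsubsection{The Formula}
By adding clauses $y\vee\neg y$, we may assume that every variable of $Y$ occurs with both signs. Write $\varphi$ as a tree of binary AND and OR gates. Replace each occurrence $o$ of a $Y$-literal by a conjunction of new leaves $(o,o')$, one for each occurrence $o'$ of the complementary literal, again using binary gates. Call $(o,o')$ and $(o',o)$ \emph{rivals}. Occurrences of $X$-literals remain leaves. Let $F$ be the resulting tree.

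A set $L$ of leaves \emph{satisfies} a node if the node evaluates to true when exactly the leaves in $L$ are true. It is \emph{$\xi$-admissible} if it contains no two rivals and no $X$-literal that is false under $\xi$. We observe that
\begin{equation}\label{eq:adm}
\varphi(\xi,Y)\text{ is satisfiable}\iff\text{some $\xi$-admissible set satisfies $F$.}
\end{equation}
Given a satisfying assignment, take all leaves that come from true literals. Conversely, if a $\xi$-admissible set $L$ satisfies $F$, then each clause has an occurrence all of whose leaves lie in $L$. These occurrences include no false $X$-literal and no two complementary $Y$-literals, so they can all be made true.

\subsubsection{Construction}
Each node of $F$ receives its own gadget. The vertex $p$ of a gadget is its \emph{entry}.
\begin{itemize}
\item A \emph{leaf gadget} is the path $q'\to p'\to q\to p$. We call $q'$ its \emph{tip}.
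\item An \emph{AND gadget} is the arc $q\to p$. The entries of both children have arcs to~$q$.
\item An \emph{OR gadget} is the $5$-cycle formed by the paths $q'\to p'\to q\to p$ and $q'\to q''\to p$. The entry of the first child has an arc to $q'$, and the entry of the second child has an arc to $q''$.
\end{itemize}
We add three further parts.
\begin{itemize}
\item The \emph{trigger} has vertices $p_1,\dots,p_4,q_1,\dots,q_4$. Its arcs are $q_i\to p_i$ for all $i$, and $p_j\to q_i$ whenever $j-i\in\{1,2\}$. The entry of the root of $F$ has an arc to $q_4$.
\item The tips of any two rivals are joined by an arc, oriented arbitrarily.
\item Each $x\in X$ has a directed \emph{variable cycle} of length $6(m_x+1)$, where $m_x$ is its number of occurrences. Its vertices are numbered consecutively. The tip of each leaf $x$ has an arc to an odd vertex of the cycle, and the tip of each leaf $\neg x$ has an arc to an even vertex. Different tips use different vertices.
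\end{itemize}
The graph $D$ has polynomial size and maximum degree three.

\subsubsection{The Coloring}
Temporarily delete the three edges inside each leaf gadget. Every remaining cycle lies in the trigger, an OR gadget, or a variable cycle. These pieces are vertex-disjoint and triangle-free, and all remaining edges outside them are bridges.

Write the colors as $0,1,2$. In the trigger, give the edge $q_ip_j$ the color $j-i$. The three two-colored subgraphs are
\[
p_1q_1p_2q_2p_3q_3p_4q_4,\qquad p_1q_1p_3q_3\,\cup\,p_2q_2p_4q_4,\qquad p_2q_1p_3q_2p_4q_3,
\]
which consist of paths. Color each OR gadget properly, which requires all three colors, and color each variable cycle periodically with $0,1,2$. Now work outwards along the bridges of each component. Give each bridge a color that is free at the end already processed. If its other end lies in a piece, permute the colors of that piece so that this color is free there too.

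Finally restore the leaf gadgets. Each end of such a path has exactly one further edge. Give the first path edge a color free at its end, give the last a different color free at its end, and give the middle edge the third color. A cycle that is not contained in a piece traverses a whole leaf gadget, so it has all three colors and is not a triangle. Thus $D$ is suitable.

\subsubsection{The Possible Popular Sets}
Let $P$ consist of all vertices named $p$, $p'$, or $p_i$. For an assignment $\xi$ of $X$, let $S_\xi$ consist of $P$, the even vertices of the cycles of true variables, and the odd vertices of the cycles of false variables. This set is independent.

\begin{lemma}\label{lem:force}
Every popular independent set $S$ of $D$ equals $S_\xi$ for some $\xi$.
\end{lemma}
\begin{proof}
Applying Lemma~\ref{lem:weight}(b) to $p_1,p_2,p_3,p_4$ in this order gives $p_i\in S$ and $q_i\notin S$ for all $i$. We now descend through $F$ and show that $S$ agrees with $P$ on every gadget. When we reach a gadget, the only out-neighbor of its entry is already known to lie outside $S$.

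In an AND gadget, Lemma~\ref{lem:weight}(b) gives $p\in S$, so $q\notin S$. In a leaf gadget, it gives first $p\in S$ and then $p'\in S$, so $q,q'\notin S$.

In an OR gadget, suppose that $q,q''\in S$. Then $p,p',q'\notin S$, and replacing $q,q''$ by $p,p'$ gives an independent set. Since $w_S(p)+w_S(p')=5+2>6$, this set is more popular than $S$, a contradiction. So at most one of $q,q''$ lies in $S$. Lemma~\ref{lem:weight}(b) now gives $p\in S$, hence $q,q''\notin S$, and then $p'\in S$, hence $q'\notin S$.

In particular, no tip lies in $S$. Consider a variable cycle $z_0\to z_1\to\cdots$. By Lemma~\ref{lem:weight}(b), it meets $S$. If $z_i\in S$ and $z_{i+2}\notin S$, the same lemma gives $z_{i+1}\in S$, contradicting independence. So $S$ contains exactly the even or exactly the odd vertices of the cycle.
\qed\end{proof}

\begin{lemma}\label{lem:sat}
The set $S_\xi$ is unpopular if and only if $\varphi(\xi,Y)$ is satisfiable.
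\end{lemma}
\begin{proof}
Write $w=w_{S_\xi}$. The construction gives the following weights.
\begin{itemize}
\item The vertices $q_1,q_2$ of the trigger and the vertex $q$ of each AND gadget have weight $4$.
\item A tip has weight $1$ if its leaf is an $X$-literal that is false under $\xi$. All other tips have weight $2$.
\item Every other vertex has weight $3$.
\end{itemize}
For an independent set $T$, the \emph{gain} of a vertex set $U$ is $w(T\cap U)-3|S_\xi\cap U|$. For a node $\nu$ of $F$, let $g(\nu)$ be the total gain of the gadgets in the subtree rooted at $\nu$. By Lemma~\ref{lem:weight}(a), $\Delta(T,S_\xi)$ is the sum of $g(\mathrm{root})$, the gain of the trigger, and the gains of the variable cycles.

\medskip\noindent$\boldsymbol{\Rightarrow}$\quad
Suppose that $\Delta(T,S_\xi)>0$. Let $L$ be the set of leaves whose tips lie in $T$ and have weight $2$. This set is $\xi$-admissible. We prove by induction that every node $\nu$ has two properties.
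\begin{enumerate}
\item[(i)] $g(\nu)\le0$.
\item[(ii)] If the entry of $\nu$ is not in $T$, then $g(\nu)\le-1$, with equality only if $L$ satisfies~$\nu$.
\end{enumerate}

A leaf gadget contains at most two vertices of $T$, each of weight at most $3$, which gives (i). If $p\notin T$, then either the gadget contains at most one vertex of $T$ and has gain at most $-3$, or it contains $q$ and $q'$ and has gain $w(q')-3$. This gives (ii).

Let $\nu$ be an AND node. If $p\in T$, its gadget has gain $0$. If $p,q\notin T$, the gadget has gain $-3$. If $q\in T$, the gadget has gain $1$ and the entries of both children lie outside $T$. Then $g(\nu)\le1-1-1=-1$, with equality only if $L$ satisfies both children.

Let $\nu$ be an OR node. Its $5$-cycle contains at most two vertices of $T$, which gives (i). Suppose that $p\notin T$. If the cycle contains at most one vertex of $T$, then $g(\nu)\le-3$. Otherwise $T$ contains $q'$ or $q''$, since $q$ and $p'$ are adjacent. The entry of the corresponding child then lies outside $T$. So $g(\nu)\le-1$, with equality only if $L$ satisfies that child. This completes the induction.

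Each variable cycle has gain at most $0$. Together with (i), this shows that the trigger has positive gain. The sets $\{p_i,q_i\}$ have gains at most $1,1,0,0$, and such a set has gain $-3$ if it misses $T$. So the trigger has gain at most $2$, all four sets meet $T$, and $T$ contains $q_1$ or $q_2$. For $i<4$, if $q_i\in T$, then $p_{i+1}\notin T$ and hence $q_{i+1}\in T$. Therefore $q_4\in T$, and the entry of the root is not in $T$.

By (ii), $g(\mathrm{root})\le-1$. Equality must hold because $\Delta(T,S_\xi)\ge1$. So $L$ satisfies $F$, and $\varphi(\xi,Y)$ is satisfiable by \eqref{eq:adm}.

\medskip\noindent$\boldsymbol{\Leftarrow}$\quad
By \eqref{eq:adm}, some $\xi$-admissible set $L$ satisfies $F$. Mark the root. Recursively mark both children of each marked AND node and one satisfied child of each marked OR node. All marked leaves lie in $L$. Obtain $T$ from $S_\xi$ by the following replacements.
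\begin{itemize}
\item In the trigger, replace every $p_i$ by $q_i$.
\item In a marked AND gadget, replace $p$ by $q$.
\item In a marked OR gadget, replace $p,p'$ by $q$ and the one of $q',q''$ that is adjacent to the entry of the marked child.
\item In a marked leaf gadget, replace $p,p'$ by $q,q'$.
\end{itemize}
The set $T$ is independent within the trigger and within each gadget. Every entry adjacent to an added vertex has been removed. By admissibility, no added tip is adjacent to another added tip or to a vertex of $S_\xi$ on a variable cycle. So $T$ is independent.

Unmarked subtrees have gain $0$, and induction gives $g(\nu)=-1$ for every marked node $\nu$. The trigger has gain $2$. Hence $\Delta(T,S_\xi)=1$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
Membership in $\Sig$ and coNP was noted in Section~2. By Lemmas~\ref{lem:force} and~\ref{lem:sat}, the instance $\mathcal I(D)$ has a popular matching if and only if $\varphi(\xi,Y)$ is unsatisfiable for some $\xi$. This proves $\Sig$-hardness. For $X=\emptyset$, Lemma~\ref{lem:sat} says that the matching $P$ is popular if and only if $\varphi$ is unsatisfiable. This proves that verification is coNP-hard.
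\qed\end{proof}

\end{document}
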